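\documentclass[12pt,journal,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{Private Gram Matrix Retrieval\\for Large Training Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learner who trains on $m$ out of $K$ stored samples needs a very particular set of inner products, namely the Gram matrix of those samples. We ask how much must be downloaded to obtain this matrix from $N$ replicated servers while hiding the choice of samples from any $T<N$ of them. The samples are independent uniform vectors of length at least $K$ over a finite field.

We answer the question for $m\ge 2K/3$, in the limit of large fields. With $t=K-m$ and $\rho=T/N$, the optimal download is
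\[
\binom{m+1}{2}+\Big(mt-\binom t2\Big)\rho+t^2\rho^2
\]
field symbols. For non-colluding servers, this is strictly less than what any multi-message private information retrieval scheme needs. For achievability, we encode the training set as a polynomial and let the servers answer along a Koszul complex, whose exactness determines the download. We also show that the fraction $2/3$ is sharp: for $K/2\le m<2K/3$ the scheme does strictly better than the formula. For $K/2+1\le m<2K/3$, a separate converse shows that it is optimal up to $O(\rho^3)$ when $K$ is fixed.
\end{abstract}

\section{Introduction}
\label{sec:intro}
When training data is kept on remote servers, the list of samples that a learner asks for can disclose what is being learned. Mousavi, Maddah-Ali and Mirmohseni~\cite{mousavi} noted that several standard algorithms work mainly through inner products of samples, and introduced private inner product retrieval. Their user wants $P$ of the $K(K+1)/2$ inner products of $K$ files, and all sets of $P$ inner products must look alike to a server. They showed that inner products of long files are nearly independent, so that the known bounds for retrieving $P$ independent messages carry over.

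The secret that motivates this model, however, is a set of \emph{samples}. The inner products that go with it form a principal submatrix of the Gram matrix, and very few sets of $P$ entries have that shape. This raises the question we study: what is the cost of hiding which principal submatrix is wanted?

The question belongs to private information retrieval (PIR). The capacity of PIR was found in~\cite{sjpir}, and in~\cite{sjtpir} for colluding servers. For multi-message PIR (MPIR), Banawan and Ulukus~\cite{bu} found the capacity when at least half of the messages are wanted, or when their number divides the total. Retrieval of one linear combination of the messages is treated in~\cite{sjpc,pfr}, and of several in~\cite{gholami}. Closest to our problem is the recent work of Issa and Heidarzadeh~\cite{pssr}, who restrict the demand to a known family of subsets. They give a general converse, following~\cite{cwj}, and an optimization over schemes whose answers are sums of subpackets. They leave the tightness of both open in general, and settle the family of contiguous blocks in~\cite{pcbr}. We know of no earlier capacity result for principal submatrices.

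In this paper, we determine the capacity when the training set contains at least two thirds of the files, the file length is at least $K$, and the field is large. Any number $T<N$ of colluding servers is allowed. The main contribution is the scheme. We place the entries of the Gram matrix at the intersection points of an arrangement of lines, one line per file. The unwanted entries are then the zeros of one polynomial, and the user's task becomes private multiplication by this polynomial. Our queries are a coordinate-free form of the index and sign assignment of Sun and Jafar~\cite{sjpc}, combined with the MDS layering of~\cite{sjtpir}. The new point is that, with this encoding, the answers range over the boundaries of a Koszul complex. Their dimensions are given by a classical vanishing result for syzygies of Veronese embeddings~\cite{green,eel}, and they add up exactly to the converse. The vanishing fails as soon as $m<2K/3$. For $K/2+1\le m<2K/3$, we show that the homology which appears there gives the correct second-order term of the optimal download.

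Section~\ref{sec:motivation} explains why submatrices differ from arbitrary sets of entries. Section~\ref{sec:problem} defines the problem, and Section~\ref{sec:prelim} recalls the tools. The results are in Section~\ref{sec:main} and the proofs in Section~\ref{sec:proof}.

\section{Background and Motivation}
\label{sec:motivation}
1. \emph{What the learner needs}: The dual support vector machine, least squares regression and principal component analysis all compute their coefficients from the matrix $(\langle W_i,W_j\rangle)_{i,j\in S}$, where $S$ is the training set~\cite{mousavi}. Often $S$ is most of the database. This is so when the learner holds out a test set, or discards samples that it regards as outliers.

2. \emph{Why the shape matters}: Lower bounds in PIR come from sequences of possible demands that overlap as little as possible. Suppose that $m\ge 2K/3$. Two arbitrary sets of $m(m+1)/2$ entries can be chosen either to be disjoint or to cover the whole matrix. Two principal submatrices can do neither. They share the entries of their common samples, and both miss every entry that pairs a sample excluded from the first with a sample excluded from the second. The MPIR converse therefore does not apply. What is not clear is whether a scheme can exploit this for all training sets at once.

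\section{Problem Statement}
\label{sec:problem}
The files $W_1,\dots,W_K$ are independent and uniform on $\F_q^L$, and each of $N$ servers stores all of them. Entropies are in $q$-ary units. Let $\cE$ be the family of subsets of $[1:K]$ of size one or two. For $e=\{i,j\}\in\cE$, where $i=j$ is allowed, put $X_e=\langle W_i,W_j\rangle$. For $Y\subseteq\cE$ write $X_Y=(X_e)_{e\in Y}$, and for $S\subseteq[1:K]$ let $\cE(S)=\{e\in\cE:e\subseteq S\}$.

The user picks a set $S$ of a publicly known size $m$, with $2\le m<K$, and wants $X_{\cE(S)}$. It sends a query $Q_n^{[S]}$ to server $n$. The queries are jointly independent of the files. The answer $A_n^{[S]}$ is an arbitrary function of $Q_n^{[S]}$ and the files, not necessarily of their inner products alone. For a fixed $T$ with $1\le T<N$, we require the following.

{\bf (i) Correctness Condition:} For every $S$,
\begin{align}
H\big(X_{\cE(S)}\,\big|\,A_{1:N}^{[S]},Q_{1:N}^{[S]}\big)=0.
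\end{align}

{\bf (ii) Privacy Condition:} For every set $\cN$ of $T$ servers, the distribution of
\begin{align}
\big(Q_\cN^{[S]},A_\cN^{[S]},W_1,\dots,W_K\big)
\end{align}
does not depend on $S$. Non-colluding servers correspond to $T=1$.

The download of a scheme is $\sum_n H(A_n^{[S]})$, which is the same for all $S$ by privacy. As in~\cite{mousavi}, the upload is not counted. Let $D$ be the infimum of the download over all schemes. The capacity is $C=H(X_{\cE(S)})/D$. Throughout, we write
\begin{align}
t=K-m,\qquad \rho=\frac TN,\qquad a=\binom{m+1}2,\qquad b=mt-\binom t2 .
\end{align}
Note that $a+b+t^2=|\cE|$.

\section{Preliminary}
\label{sec:prelim}
We first recall two bounds for $E$ independent messages of unit size and $T=1$. If $\mathcal P_0,\mathcal P_1,\dots$ are possible demands, then the download is at least~\cite{cwj,pssr}
\begin{align}
\label{eq:seq}
\sum_{k\ge0}\rho^k\,\big|\mathcal P_k\setminus(\mathcal P_0\cup\dots\cup\mathcal P_{k-1})\big| .
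\end{align}
If every set of $P$ messages is a possible demand, this becomes the MPIR converse~\cite{bu},
\begin{align}
\label{eq:mpir}
\sum_{k\ge0}\rho^k\min\{P,(E-kP)^+\}.
\end{align}

Next we recall the Koszul complex. Let $B=\bigoplus_{i\in\mathbb Z}B_i$ be a graded vector space. Let a vector space $V$ act linearly on $B$ by commuting maps that send $B_i$ to $B_{i+1}$. Define $\partial:\Lambda^pV\otimes B_i\to\Lambda^{p-1}V\otimes B_{i+1}$ by
\begin{align}
\partial(v_1\wedge\dots\wedge v_p\otimes g)=\sum_{j=1}^p(-1)^{j-1}\,v_1\wedge\dots\wedge\widehat{v_j}\wedge\dots\wedge v_p\otimes v_jg,
\end{align}
where the hat marks an omitted factor. Then $\partial^2=0$, and for $v\in V$,
\begin{align}
\label{eq:leibniz}
\partial(v\wedge\xi)=v\xi-v\wedge\partial\xi .
\end{align}
Here $v\xi$ denotes the action of $v$ on the second tensor factor of $\xi$.

\section{Main Results}
\label{sec:main}
Let $M=\binom{t+2}2$ and fix a prime power $q_0\ge\max\{K,N^M\}$. Define
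\begin{align}
\Delta=a+b\rho+t^2\rho^2,\qquad
\epsilon=\log_q(1+7q^{K-L}),\qquad
\eta=\left\lceil\frac{\log q}{N^M\log q_0}\right\rceil\frac{N^M\log q_0}{\log q}.
\end{align}
For $L\ge K$, the term $\epsilon$ is at most three bits, and it tends to zero if $q\to\infty$ or $L\to\infty$. The rounding factor $\eta$ tends to one as $q\to\infty$, and equals one if $q$ is a power of $q_0^{N^M}$.

\begin{theorem}
\label{thm:main}
If $m\ge 2K/3$ and $L\ge K$, then
\begin{align}
\Delta-\epsilon\le D\le\eta\Delta .
\end{align}
\end{theorem}

\begin{corollary}
\label{cor:cap}
If $m\ge 2K/3$, then, uniformly in $L\ge K$,
\begin{align}
\lim_{q\to\infty}\frac1C=1+\frac{t(2m-t+1)}{m(m+1)}\,\frac TN+\frac{2t^2}{m(m+1)}\Big(\frac TN\Big)^2 .
\end{align}
The same limit holds as $L\to\infty$ when $q$ is a fixed power of $q_0^{N^M}$.
\end{corollary}

To compare with MPIR, take $T=1$, $P=a$ and $E=|\cE|$. Since $E\le 3a$ in this range, the lower bound~\eqref{eq:mpir} exceeds $\Delta$ by
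\begin{align}
\rho(1-\rho)\min\Big\{t^2,\binom{m-t+1}2\Big\}>0 .
\end{align}
For $K=6$, $m=4$ and $N=2$, the ten inner products cost $14.5$ symbols, whereas MPIR needs at least $15.25$. For large $K$ and $N$ and $m\approx K/\sqrt2$, the download in excess of $a$ falls by about one third.

The next theorem shows that the range of Theorem~\ref{thm:main} is sharp.

\begin{theorem}
\label{thm:below}
Let $K/2\le m<2K/3$ and $\kappa=\binom{2t-m+1}2\ge1$. Then
\begin{align}
\label{eq:belowup}
D\le\eta\big(\Delta-\kappa\rho^2(1-\rho)^{M-3}\big).
\end{align}
If moreover $m\ge K/2+1$, then
\begin{align}
\label{eq:belowlow}
\liminf_{q\to\infty}\ \inf_{L\ge K}D\ \ge\ a+b\rho+\frac{(t^2-\kappa)\rho^2}{1+K^3\rho}.
\end{align}
\end{theorem}

Thus, for $K/2+1\le m<2K/3$ and $L\ge K$, the optimal download over large fields is $a+b\rho+(t^2-\kappa)\rho^2+O(\rho^3)$, with a constant that depends only on $K$. This cannot be obtained from~\eqref{eq:seq}. There, the coefficient of $\rho$ reaches $b$ only if the first two training sets exclude disjoint sets of files. The third training set then adds at most $m^2/4$ entries, and $m^2/4<t^2-\kappa$ in this range.

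The scheme also applies to symmetric arrays of any order. For $d\ge1$, regard $\beta(x)=\binom{m+xt}d$ as a polynomial in $x$, and let
\begin{align}
\label{eq:ck}
c_k=\sum_{j=0}^k(-1)^j\binom kj\beta(-j),\qquad k\in[0:d].
\end{align}

\begin{theorem}
\label{thm:order}
Suppose that the servers store independent uniform messages $X_e\in\F_q$, one for each $d$-subset $e$ of $[1:K]$, and that the user wants those with $e\subseteq S$. If $m\ge dK/(d+1)$, then the optimal download tends to $\sum_{k=0}^dc_k\rho^k$ as $q\to\infty$.
\end{theorem}

The case $d=T=1$ is the MPIR capacity of~\cite{bu} for at least half of the messages.

Our scheme for Gram matrices splits each inner product into $N^M$ pieces, which is why the field must be large. We do not determine the exact capacity for $m<2K/3$, for $L<K$, or for small fields.

\section{Proof}
\label{sec:proof}
We prove four lemmas and then deduce the theorems. The first two give the scheme and its cost. We state them for $d$-subsets, since the diagonal of the Gram matrix is the case $d=1$ and the rest is the case $d=2$.

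Fix $d\in[1:m]$, let $J=\binom{t+d}d$, and let $\F$ be a finite field with at least $\max\{K,N^J\}$ elements. Let $R_k$ be the space of homogeneous polynomials of degree $k$ in $\F[x_0,\dots,x_d]$, with $R_k=0$ for $k<0$. Put
\begin{align}
V=R_t,\qquad B_i=R_{m-d+it}\quad(i\in\mathbb Z),
\end{align}
and let $V$ act by multiplication. Then $\dim V=J$, and $\dim B_i=\beta(i)$ for $i\ge0$. For $p\in[0:J-1]$ define
\begin{align}
Z_p=\partial(\Lambda^{p+1}V\otimes B_0)\subseteq\Lambda^pV\otimes B_1,\qquad s_p=(N-T)^p\,T^{J-1-p}.
\end{align}
None of these objects depends on $S$.

\begin{lemma}
\label{lem:scheme}
Let $\nu=N^J$, and let the servers hold arbitrary vectors $X_e\in\F^\nu$ indexed by the $d$-subsets of $[1:K]$. There is a scheme, private against any $T$ servers, that recovers all $X_e$ with $e\subseteq S$ without error and downloads $N\sum_{p=0}^{J-1}s_p\dim Z_p$ symbols of $\F$.
\end{lemma}

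\begin{proof}
\emph{Encoding:} We use an interpolation lattice of the type studied in~\cite{chungyao}. Choose distinct $\alpha_1,\dots,\alpha_K\in\F$ and let $\ell_i=\sum_{k=0}^d\alpha_i^kx_k$. For a $d$-subset $e$, let $\mathbf z_e\in\F^{d+1}$ be the coefficient vector of the univariate polynomial $\prod_{j\in e}(y-\alpha_j)$. Then $\ell_i(\mathbf z_e)=\prod_{j\in e}(\alpha_i-\alpha_j)$, which is zero exactly when $i\in e$. Every server can evaluate the linear functional $\mu:\F^\nu\otimes B_1\to\F$ given by
\begin{align}
\mu(\lambda\otimes g)=\sum_eg(\mathbf z_e)\,\lambda^\top X_e .
\end{align}
The user represents $S$ by the nonzero polynomial $f=\prod_{i\notin S}\ell_i\in V$. For $e\subseteq S$, let $h_e=\prod_{i\in S\setminus e}\ell_i\in B_0$. The product $fh_e=\prod_{i\notin e}\ell_i$ is nonzero at $\mathbf z_e$ and vanishes at $\mathbf z_{e'}$ for all $e'\ne e$. So $\mu(\lambda\otimes fh_e)$ is a known nonzero multiple of $\lambda^\top X_e$, and it suffices for the user to learn
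\begin{align}
\label{eq:goal}
\mu(\lambda\otimes fh)\qquad\text{for all }\lambda\in\F^\nu,\ h\in B_0 .
\end{align}

\emph{Queries:} Take disjoint index sets $I_0,\dots,I_{J-1}$ with $|I_p|=Ns_p$, and assign $s_p$ elements of $I_p$ to each server. For $\sigma\in I_p$, let $\mathbf u_\sigma\in\F^{I_p}$ be the corresponding unit vector. For $p\ge1$, fix vectors $\mathbf v_\sigma\in\F^{I_{p-1}}$, $\sigma\in I_p$, such that any $|I_{p-1}|$ members of the family
\begin{align}
\label{eq:mds}
(\mathbf u_\tau)_{\tau\in I_{p-1}},\ (\mathbf v_\sigma)_{\sigma\in I_p}
\end{align}
are linearly independent. The family has $N(s_{p-1}+s_p)\le N^J\le|\F|$ members, so a systematic Reed--Solomon code provides such vectors.

The user writes $V=\F f\oplus V'$ and forms the space
\begin{align}
\Omega=\bigoplus_{p=0}^{J-1}\Lambda^pV'\otimes\F^{I_p},\qquad \dim\Omega=N\sum_{p=0}^{J-1}\binom{J-1}ps_p=\nu .
\end{align}
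It draws a uniformly random isomorphism $\Gamma:\Omega\to\F^\nu$. Each element of $\Lambda^pV$ is uniquely of the form $\omega+f\wedge\omega'$ with $\omega\in\Lambda^pV'$ and $\omega'\in\Lambda^{p-1}V'$. For $\sigma\in I_p$, define the linear map $\psi_\sigma:\Lambda^pV\to\F^\nu$ by
\begin{align}
\label{eq:psi}
\psi_\sigma(\omega+f\wedge\omega')=\Gamma(\omega\otimes\mathbf u_\sigma+\omega'\otimes\mathbf v_\sigma),
\end{align}
where the terms in $\omega'$ are absent if $p=0$. Each server receives the maps $\psi_\sigma$ for its own indices, written in public bases.

\emph{Answers:} For each of its indices $\sigma\in I_p$, a server returns
\begin{align}
y_\sigma(\xi)=\mu\big((\psi_\sigma\otimes\mathrm{id})\,\xi\big)
\end{align}
for all $\xi$ in a public basis of $Z_p$. This gives the stated download. By linearity, the user knows $y_\sigma$ on all of $Z_p$.

\emph{Privacy:} Fix $T$ servers, and let $I_p'\subseteq I_p$ be their indices, with $I'_J=\emptyset$. Their queries together form a linear map from $\bigoplus_p(\Lambda^pV)^{I'_p}$ to $\F^\nu$. By~\eqref{eq:psi}, this map is $\Gamma\circ\iota$, where $\iota$ sends $(\omega_\sigma+f\wedge\omega'_\sigma)_\sigma$ to the element of $\Omega$ whose $p$th component is
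\begin{align}
\sum_{\sigma\in I'_p}\omega_\sigma\otimes\mathbf u_\sigma+\sum_{\sigma\in I'_{p+1}}\omega'_\sigma\otimes\mathbf v_\sigma .
\end{align}
For $p<J-1$, this sum involves $T(s_p+s_{p+1})=Ns_p$ vectors of $\F^{I_p}$, which are independent by the choice of~\eqref{eq:mds}. For $p=J-1$ it involves only distinct unit vectors. Hence $\iota$ is injective, and $\Gamma\circ\iota$ is uniform over all injective linear maps, whatever $S$ is. The queries are independent of the data and the answering rule does not involve $S$, so the privacy condition holds.

\emph{Correctness:} Let $\sigma\in I_p$, $\omega\in\Lambda^pV'$ and $h\in B_0$. Put $\xi=\partial(f\wedge\omega\otimes h)\in Z_p$ and $\xi'=\partial(\omega\otimes h)$. By~\eqref{eq:leibniz},
\begin{align}
\label{eq:split}
\omega\otimes fh=\xi+f\wedge\xi' .
\end{align}
If $p=0$, then $\xi'=0$. Otherwise $\xi'$ lies both in $Z_{p-1}$ and in $\Lambda^{p-1}V'\otimes B_1$. For $\omega'\in\Lambda^{p-1}V'$, definition~\eqref{eq:psi} gives $\psi_\sigma(f\wedge\omega')=\sum_{\tau\in I_{p-1}}\mathbf v_\sigma(\tau)\psi_\tau(\omega')$. Applying $\mu\circ(\psi_\sigma\otimes\mathrm{id})$ to~\eqref{eq:split} therefore yields
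\begin{align}
\mu\big(\Gamma(\omega\otimes\mathbf u_\sigma)\otimes fh\big)=y_\sigma(\xi)+\sum_{\tau\in I_{p-1}}\mathbf v_\sigma(\tau)\,y_\tau(\xi'),
\end{align}
with an empty sum for $p=0$. The user knows the right side. The vectors $\Gamma(\omega\otimes\mathbf u_\sigma)$ span $\F^\nu$, so the user obtains~\eqref{eq:goal}.
\end{proof}

To count the download we need the homology of the Koszul complex. The required vanishing goes back to Green~\cite{green}. We include a proof that is valid over every field, using the reduction modulo powers of the variables from~\cite{eel}.

\begin{lemma}
\label{lem:count}
Suppose that $m\ge(d-1)t$. Let $\kappa_d=\binom{dt-m+d-1}d$ if $m<dt$, and $\kappa_d=0$ otherwise. Then
\begin{align}
\label{eq:count}
\frac N\nu\sum_{p=0}^{J-1}s_p\dim Z_p\le\sum_{k=0}^dc_k\rho^k-\kappa_d\,\rho^d(1-\rho)^{J-d-1}.
\end{align}
\end{lemma}

\begin{proof}
We begin with a general fact about the complex of Section~\ref{sec:prelim}. If a nonzero $v\in V$ acts injectively on $B$, then the natural surjection
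\begin{align}
\Lambda V\otimes B\longrightarrow\Lambda(V/\F v)\otimes(B/vB)
\end{align}
induces an isomorphism on homology at every position $(p,i)$. By the long exact sequence, it suffices to show that its kernel has no homology. Write $V=\F v\oplus V''$. An element of the kernel has the form $v\wedge\xi+v\zeta$ with $\xi,\zeta\in\Lambda V''\otimes B$. By~\eqref{eq:leibniz}, its boundary is $v(\xi+\partial\zeta)-v\wedge\partial\xi$. If this is zero, then injectivity gives $\xi=-\partial\zeta$. The element then equals $\partial(v\wedge\zeta)$, and $v\wedge\zeta$ is in the kernel. This proves the fact.

Apply it to $x_0^t,\dots,x_d^t$ in turn. Each of these acts injectively modulo the previous ones, as one sees on the basis of monomials. We may thus compute the homology from $\Lambda\bar V\otimes\bar B$. Here $\dim\bar V=J-d-1$, and $\bar B_i$ has as a basis the monomials of degree $m-d+it$ with all exponents below $t$. Such a monomial has degree at most $(d+1)(t-1)$, so
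\begin{align}
\bar B_i=0\quad\text{whenever}\quad m\ge(d+1-i)t .
\end{align}
In particular $\bar B_i=0$ for $i\ge2$, and the original complex is exact at $\Lambda^pV\otimes B_i$ for all $p$ and all $i\ge2$.

Replacing each exponent $j$ by $t-1-j$ matches the basis of $\bar B_1$ with the monomials of degree $dt-m-1$ whose exponents are below $t$. Since $dt-m-1<t$, the restriction is vacuous, and $\dim\bar B_1=\kappa_d$. At $\Lambda^{J-d-1}\bar V\otimes\bar B_1$, both neighboring terms of the complex vanish. So the homology at $\Lambda^{J-d-1}V\otimes B_1$ has dimension $\kappa_d$.

Let $r_p$ be the dimension of the kernel of $\partial$ on $\Lambda^pV\otimes B_1$. We have
\begin{align}
\label{eq:zr}
\dim Z_p\le r_p\ \text{ for all }p,\qquad \dim Z_{J-d-1}=r_{J-d-1}-\kappa_d .
\end{align}
The sequence $\Lambda^pV\otimes B_1\to\Lambda^{p-1}V\otimes B_2\to\dots\to B_{p+1}\to0$ is exact after its first term. Hence, for every $p\ge0$,
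\begin{align}
r_p=\sum_{i=0}^p(-1)^i\binom J{p-i}\beta(1+i).
\end{align}
The numbers $c_k$ are the backward differences of $\beta$ at zero, so Newton's formula gives $\beta(1+i)=\sum_{k=0}^dc_k\binom{i+k}k$. As formal power series in $\theta$,
\begin{align}
\sum_{p\ge0}r_p\theta^p=(1+\theta)^J\sum_{k=0}^dc_k\sum_{i\ge0}\binom{i+k}k(-\theta)^i=\sum_{k=0}^dc_k(1+\theta)^{J-1-k}.
\end{align}
Since $J\ge d+1$, this is a polynomial of degree at most $J-1$. Substitute $\theta=(N-T)/T$ and multiply by $NT^{J-1}/\nu$ to get
\begin{align}
\frac N\nu\sum_{p=0}^{J-1}s_pr_p=\sum_{k=0}^dc_k\rho^k .
\end{align}
Finally, $Ns_{J-d-1}/\nu=\rho^d(1-\rho)^{J-d-1}$, so~\eqref{eq:zr} gives~\eqref{eq:count}.
\end{proof}

For example, let $K=6$, $m=4$, $d=2$, $N=2$ and $T=1$. Then $\nu=64$ and $(r_0,\dots,r_5)=(15,62,102,84,35,6)$. The six off-diagonal entries cost $2\cdot304/64=9.5$, and the four diagonal entries, with $d=1$, cost $5$.

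We now turn to the converse. It is shown in~\cite{mousavi} that $X_\cE$ approaches the uniform distribution as $L\to\infty$. A standard Gauss sum computation gives a bound that is useful already at $L=K$.

\begin{lemma}
\label{lem:entropy}
If $L\ge K$, then $H(X_\cE)\ge|\cE|-\epsilon$. Consequently $H(X_Y|X_{Y'})\ge|Y|-\epsilon$ for all disjoint $Y,Y'\subseteq\cE$.
\end{lemma}

\begin{proof}
The vector $X_\cE$ is a sum of $L$ independent copies of $(w_iw_j)_{i\le j}$, where $w$ is uniform on $\F_q^K$. Fix a nontrivial additive character $\chi$ of $\F_q$. Parseval's identity gives
\begin{align}
\label{eq:parseval}
q^{|\cE|}\sum_x\Pr\{X_\cE=x\}^2=\sum_\Phi\big|\mathbb E\,\chi(\Phi(w))\big|^{2L},
\end{align}
where $\Phi$ ranges over the quadratic forms on $\F_q^K$. Let $V_\Phi$ be the radical of the bilinear form $\Phi(w+h)-\Phi(w)-\Phi(h)$, and let $k$ be its codimension. Expanding the square gives
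\begin{align}
\big|\mathbb E\,\chi(\Phi(w))\big|^2=q^{-K}\sum_{h\in V_\Phi}\chi(\Phi(h)).
\end{align}
The form $\Phi$ is additive on $V_\Phi$. So this expression is $q^{-k}$ if $\chi\circ\Phi$ is trivial on $V_\Phi$, and zero otherwise. In the first case $\Phi$ vanishes on $V_\Phi$. For odd $q$ this is automatic. For even $q$ it holds because, if $\Phi(h)\ne0$, the values $\Phi(\alpha h)=\alpha^2\Phi(h)$ cover $\F_q$.

Thus each form that contributes to~\eqref{eq:parseval} is induced from the quotient $\F_q^K/V_\Phi$. There are at most $4q^{k(K-k)}$ subspaces of codimension $k$, and $q^{k(k+1)/2}$ forms on each quotient. So~\eqref{eq:parseval} is at most
\begin{align}
1+4\sum_{k\ge1}q^{k(K-L)}q^{-k(k-1)/2}\le1+7q^{K-L}.
\end{align}
Shannon entropy is at least collision entropy, which proves the first claim. The second follows from the chain rule, since each entry has entropy at most one.
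\end{proof}

Given any scheme, define for $Y\subseteq\cE$
\begin{align}
G(Y)=\frac1\rho\binom NT^{-1}\sum_{|\cN|=T}H\big(A^{[S]}_\cN\,\big|\,X_{\cE\setminus Y},Q^{[S]}_\cN\big).
\end{align}
By privacy, $G$ does not depend on $S$. Inequality~\eqref{eq:rec} below is the usual recursion of PIR converses~\cite{sjtpir,cwj}.

\begin{lemma}
\label{lem:rec}
The function $G$ is nonnegative and nondecreasing, and $G(\cE)$ is at most the download. For all $Y\subseteq\cE$ and all $S$ of size $m$,
\begin{align}
\label{eq:rec}
G(Y)\ge H\big(X_{Y\cap\cE(S)}\,\big|\,X_{\cE\setminus Y}\big)+\rho\,G\big(Y\setminus\cE(S)\big).
\end{align}
If $L\ge K$, then for all $Y,Y'\subseteq\cE$,
\begin{align}
\label{eq:submod}
G(Y\cup Y')+G(Y\cap Y')\le G(Y)+G(Y')+2\epsilon/\rho .
\end{align}
\end{lemma}

\begin{proof}
The first sentence follows from the monotonicity and subadditivity of entropy. For~\eqref{eq:rec}, run the scheme with demand $S$. The queries are independent of the files, and $A_\cN$ is a function of $Q_\cN$ and the files. So we may condition on $Q_{1:N}$ instead of $Q_\cN$ in the definition of $G$. Han's inequality~\cite{ct} says that the average joint entropy of $T$ out of $N$ variables is at least $T/N$ times the joint entropy of all of them. Using it and then correctness, we get
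\begin{align}
G(Y)&\ge H(A_{1:N}|X_{\cE\setminus Y},Q_{1:N})\\
&=H(X_{\cE(S)}|X_{\cE\setminus Y})+H(A_{1:N}|X_{\cE\setminus Y},X_{\cE(S)},Q_{1:N}).
\end{align}
The last term does not increase if $A_{1:N}$ is replaced by $A_\cN$. Averaging over $\cN$ gives~\eqref{eq:rec}.

For~\eqref{eq:submod}, write
\begin{align}
H(A_\cN|X_{\cE\setminus Y},Q_\cN)=H(A_\cN,X_{\cE\setminus Y}|Q_\cN)-H(X_{\cE\setminus Y}).
\end{align}
The first entropy on the right is submodular in $Y$. By Lemma~\ref{lem:entropy}, the second lies between $|\cE\setminus Y|-\epsilon$ and $|\cE\setminus Y|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:pf1}
\emph{Achievability:} Let $\F=\F_{q_0}$ and $k=\lceil\log q/(N^M\log q_0)\rceil$. The servers map every inner product into $\F^{kN^M}$ by a public injection. A vector of this length amounts to $\eta$ symbols of $\F_q$. The user retrieves the off-diagonal entries by $k$ runs of Lemma~\ref{lem:scheme} with $d=2$, where $J=M$. It retrieves the diagonal entries by $kN^{M-t-1}$ runs with $d=1$, where $J=t+1$. All runs use independent randomness, so the combined scheme is private.

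By~\eqref{eq:ck}, the coefficients $(c_k)$ are
\begin{align}
\Big(\tbinom m2,\ mt-\tbinom{t+1}2,\ t^2\Big)\ \text{ for }d=2,\qquad (m,\ t)\ \text{ for }d=1 .
\end{align}
They add up to $(a,b,t^2)$. For every $m\ge t$ we have $\kappa_1=0$, so Lemma~\ref{lem:count} gives
\begin{align}
\label{eq:ach}
D\le\eta\big(\Delta-\kappa_2\,\rho^2(1-\rho)^{M-3}\big).
\end{align}
In particular $D\le\eta\Delta$.

\emph{Converse:} Since $K\ge3t$, there are disjoint sets $U_1,U_2,U_3$ of $t$ files each. Let $S_1,S_2,S_3$ be their complements, and partition $\cE$ into
\begin{align}
E_1=\cE(S_1),\qquad E_2=\cE(S_2)\setminus E_1,\qquad E_3=\{\{i,j\}:i\in U_1,\ j\in U_2\}.
\end{align}
These sets have sizes $a$, $a-\binom{m-t+1}2=b$ and $t^2$, and $E_3\subseteq\cE(S_3)$. Starting from $Y=\cE$, apply~\eqref{eq:rec} with $S_1$, $S_2$ and $S_3$ in turn. The download of any scheme is then at least
\begin{align}
H(X_{E_1})+\rho H(X_{E_2}|X_{E_1})+\rho^2H(X_{E_3}|X_{E_1},X_{E_2}).
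\end{align}
The three entropies fall short of $a$, $b$ and $t^2$ by nonnegative amounts whose sum is $|\cE|-H(X_\cE)\le\epsilon$. Hence $D\ge\Delta-\epsilon$.

Corollary~\ref{cor:cap} follows, because $a-\epsilon\le H(X_{\cE(S)})\le a$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:below}}
\emph{Achievability:} Here $t\le m<2t$ and $\kappa_2=\kappa$, so~\eqref{eq:belowup} is~\eqref{eq:ach}.

\emph{Converse:} Now $t+2\le m<2t$. Take a sequence of schemes, with $q\to\infty$ and $L\ge K$, whose downloads converge to the left side of~\eqref{eq:belowlow}. Call this finite number $D^*$. Along a subsequence, the functions $G$ converge to a function $G^*$. By Lemmas~\ref{lem:entropy} and~\ref{lem:rec}, $G^*$ is nonnegative and submodular, $G^*(\cE)\le D^*$, and for all $Y$ and $S$,
\begin{align}
\label{eq:recstar}
G^*(Y)\ge|Y\cap\cE(S)|+\rho\,G^*(Y\setminus\cE(S)).
\end{align}

Let $\cI(U)$ be the set of entries that meet $U$. If $U\subseteq S$ and $|U|=t$, then $|\cI(U)\cap\cE(S)|=b$. Hence $G^*(\cI(U))\ge b$ for every $U$ of size $t$. Put
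\begin{align}
\delta=\max_{|U|=t}G^*(\cI(U))-b\ \ge0 .
\end{align}
Fix disjoint sets $U_1,U_2$ of size $t$, and let $Y_0=\{\{i,j\}:i\in U_1,\ j\in U_2\}$. Apply~\eqref{eq:recstar} first to $Y=\cE$, with $S$ the complement of a maximizing $U$. Apply it again to $Y=\cI(U_1)$, with $S$ the complement of $U_2$. This gives
\begin{align}
\label{eq:delta}
D^*\ge a+\rho(b+\delta),\qquad \delta\ge\rho\,G^*(Y_0).
\end{align}
No single training set covers $Y_0$, so we bound $G^*(Y_0)$ indirectly.

First we bound $G^*$ on one row of the matrix. Fix a file $u$ and a training set $S\ni u$. The function $\varphi(Y)=G^*(Y)-|Y\cap\cE(S)|$ is nonnegative and submodular, so $\varphi(Y\cap Y')\le\varphi(Y)+\varphi(Y')$. For each of the $\binom K2$ entries $e$ that do not contain $u$, choose a set $U_e$ of size $t$ with $u\in U_e\subseteq S\setminus e$. This is possible because $m\ge t+2$. We have $\varphi(\cI(U_e))\le\delta$ and $\bigcap_e\cI(U_e)=\cI(\{u\})$. Therefore
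\begin{align}
\label{eq:row}
G^*(\cI(\{u\}))\le m+K^2\delta .
\end{align}

Next we add the rows of $U_1=\{u_1,\dots,u_t\}$ to $Y_0$ one at a time. Let $Y_i=Y_0\cup\cI(\{u_1,\dots,u_i\})$, so that $Y_t=\cI(U_1)$. For $i\in[0:t-1]$, the set $Y_i\cap\cI(\{u_{i+1}\})$ consists of $t+i$ off-diagonal entries in the row of $u_{i+1}$. A suitable training set covers $\min\{t+i,m-1\}$ of them. Submodularity, \eqref{eq:row} and~\eqref{eq:recstar} give
\begin{align}
G^*(Y_{i+1})-G^*(Y_i)&\le G^*\big(\cI(\{u_{i+1}\})\big)-G^*\big(Y_i\cap\cI(\{u_{i+1}\})\big)\\
&\le1+(m-1-t-i)^++K^2\delta .
\end{align}
Sum over $i$, using $m<2t$ and $G^*(Y_t)\ge b$:
\begin{align}
G^*(Y_0)\ge b-t-\binom{m-t}2-K^3\delta=t^2-\kappa-K^3\delta .
\end{align}
The second inequality in~\eqref{eq:delta} now yields $\delta\ge\rho(t^2-\kappa)/(1+K^3\rho)$. Substituting this in the first proves~\eqref{eq:belowlow}. \hfill$\square$

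\subsection{Proof of Theorem~\ref{thm:order}}
\emph{Achievability:} The hypothesis says that $m\ge dt$. Fix a field $\F$ as in Lemma~\ref{lem:scheme}, and embed each message in a whole number of blocks $\F^\nu$ as in Section~\ref{sec:pf1}. By Lemma~\ref{lem:count}, the download is at most $\sum_kc_k\rho^k$ times a rounding factor that tends to one as $q\to\infty$.

\emph{Converse:} The proof of~\eqref{eq:rec} applies unchanged, with $\cE$ the family of $d$-subsets and the messages in place of the files. Take disjoint sets $U_0,\dots,U_d$ of size $t$, and apply~\eqref{eq:rec} with their complements in turn. The messages that are new at step $k$ are those whose index avoids $U_k$ and meets each of $U_0,\dots,U_{k-1}$. By inclusion and exclusion, their number is $\sum_j(-1)^j\binom kj\binom{m-jt}d=c_k$. The messages are independent and uniform, so the download is at least $\sum_kc_k\rho^k$. \hfill$\square$

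\end{document}
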